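# The Price of a Random Bit: Optimal Multilevel Compressors for Unbiased Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased gradient compressors spend communication and randomness to keep their variance small. The Multilevel Monte Carlo (MLMC) compressor of Zukerman, Hamoud and Levy spends very little randomness: its bit-wise version draws two random bits for an entire gradient. We determine what this economy costs. For every distribution of levels, and for every budget $H$ on its entropy, we find the least number of bits per coordinate needed for variance $\omega$ in high dimension. For every finite $H$, the answer is strictly larger than the value $\frac12\log_2(1+1/\omega)$ given by the uncertainty principle for compression. With two random bits, the gap tends to half a bit per coordinate as $\omega\to0$. For large $H$, it is asymptotic to $\frac{e}{2\ln 2}2^{-H}$. For geometric levels of ratio $q$ and messages of $R$ bits per coordinate, the optimal variance tends to $1/(q4^R-1)$ whenever $q4^R>1$. The lower bounds allow arbitrary codebooks, shared randomness and input-dependent probabilities.

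## 1 Introduction

In distributed learning, workers compress their gradients before sending them to a server. Unbiased compressors are attractive because their errors average out over workers and iterations. Their quality is usually described by two numbers: the rate $R$, in bits per coordinate, and the relative variance $\omega$. The uncertainty principle of Safaryan et al. (2022) relates the two:

$$R\ \ge\ R_0(\omega):=\tfrac12\log_2\left(1+1/\omega\right).\tag{1}$$

Unbiasedness also requires randomness, which (1) does not count. Coordinate-wise stochastic rounding draws a random number for every coordinate. Zukerman et al. (2025) instead draw a single *level* and send the rescaled difference between two consecutive approximations of the gradient. Their fixed-point scheme picks level $l$ with probability proportional to $2^{-l}$, so it uses about two random bits whatever the dimension $d$. Its worst-case variance is of order $\sqrt d$.

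Zukerman et al. optimize the level probabilities for a given compressor. We reverse the problem and optimize the compressor for given level probabilities. Every unbiased compressor with discrete randomness can be written in multilevel form, so the solution also gives the exact trade-off between communication, variance and randomness.

A bounded number of random bits turns out to be worth a number of communicated bits that is *linear in $d$*. At small variance, a compressor restricted to two random bits must send about $d/2$ more bits than an unrestricted one. Each further random bit roughly halves this excess.

### 1.1 Related Work

**Limits of Unbiased Compression.** Safaryan et al. (2022) prove (1) and show that its constant cannot be improved in general. Albasyoni et al. (2020) develop this line further, and Gandikota et al. (2021) describe unbiased quantizers through convex hulls. These works do not restrict randomness. In high dimension, we strictly improve (1) under every finite randomness budget, and we match the improved bound.

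**Quantization with Limited Randomness.** Ben-Basat et al. (2021) study one-bit messages for a real number with a few shared random bits. Jiang et al. (2026) find the optimal one-bit scalar code and give a slightly biased approximation with finite shared randomness. Both works concern scalars and leave private randomness free. We treat all vector encoders and count all randomness.

**Multiple Descriptions.** The possible messages for one input can be viewed as multiple descriptions of it. Gaussian multiple description problems were solved by Ozarow (1980) for two descriptions, and by Chen (2009) for individual and central receivers. Those converses allow an arbitrary joint decoder. Here the joint decoder is a prescribed weighted average, and our lower bound depends on that restriction.

Our construction uses familiar ingredients: sequential quantization and noise shaping (Chen et al., 2006; Østergaard & Zamir, 2009), and shrunken greedy steps (Friedman, 2001). One step of our converse, Lemma B.2, is essentially the Legendre dual of the information-constrained Talagrand inequality of Bai et al. (2020). We prove it directly and chain it across levels to obtain a tight bound.

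## 2 Background

### 2.1 Problem Statement

A worker sends the norm of its gradient separately and compresses the normalized vector $v$. We require the server's estimate $\tilde g$ to satisfy

$$\mathbb E\tilde g=v,\qquad \mathbb E\|\tilde g\|^2\le1+\omega\qquad\text{for all }v\in\mathbb R^d,\ \|v\|\le1,\tag{2}$$

where $\omega>0$. For unit vectors, this says that the variance is at most $\omega$. Using the ball instead of the sphere changes nothing in high dimension: lift $v$ to the unit sphere of $\mathbb R^{d+1}$, compress it there, and discard the last coordinate.

Throughout, $\log$ has base 2 and $\theta=1/(1+\omega)$.

### 2.2 Multilevel Monte Carlo Schemes

A *level law* is a probability vector $p_1\ge p_2\ge\dots\ge0$. We write $H(p)$ for its entropy and $P_l=\sum_{k\ge l}p_k$ for its tails.

**Definition 2.1.** A *scheme* has, for each level $l$, a nonempty prefix-free set of binary messages and a decoder $c_l$ from this set to $\mathbb R^d$. To each input $v$ it assigns a level law $p(v)$ and messages $m_1(v),m_2(v),\dots$. The worker draws $l\sim p(v)$ and sends $m_l(v)$. The server, which is told $l$, outputs $\tilde g=c_l(m_l(v))$.

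We call it an *$\omega$-scheme* if (2) holds. Its *rate* and *peak rate* are, respectively,

$$\sup_v\frac1d\sum_lp_l(v)|m_l(v)|\qquad\text{and}\qquad\sup_{v,l}\frac{|m_l(v)|}d .$$

Setting $C^l(v)=\sum_{k\le l}p_k(v)c_k(m_k(v))$ gives $\tilde g=(C^l(v)-C^{l-1}(v))/p_l(v)$. This is the estimator of Zukerman et al., a single-term estimator in the sense of Rhee & Glynn (2015). Their nonadaptive algorithm has constant $p(v)$, and their adaptive algorithm lets it vary. We allow infinitely many levels because our inputs are real. Since $p_l\le1/l$, announcing the level by an Elias code costs at most $2H(p)+1$ bits on average.

Definition 2.1 covers every compressor whose random choices have entropy at most $H$ on each input:

- The levels are the outcomes of these choices, in order of decreasing probability.
- A shared seed can be written into the message, using at most $H+1$ bits on average.
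- Randomness private to the server can be averaged out, which does not increase the second moment.

In particular, it covers every procedure that tosses at most $H$ fair coins on average.

## 3 Optimal Multilevel Compression

We can now state the question.

> *Given the level probabilities, or only a bound on their entropy, how good can a multilevel compressor be?*

The answer is the value of the following program.

**Definition 3.1.** A positive sequence $a=(a_l)$ is *admissible* for $(\omega,p)$ if $a_1=\theta$, $a_l\to0$, and the differences $w_l=a_l-a_{l+1}$ satisfy $0\le w_l<p_l$. Put

$$\rho_l(a)=\frac12\log\frac{p_l}{p_l-w_l}+\frac12\log\frac{a_l}{a_{l+1}},\qquad \mathcal R(\omega,p)=\inf_{a\text{ admissible}}\sum_lp_l\rho_l(a),\tag{3}$$

with $\inf\emptyset=\infty$.

Orthogonal increments, such as those of Top-$k$, are a poor choice for a fixed level law. For a unit input they give $\mathbb E\|\tilde g\|^2\ge1/p_1$, however many bits are sent. Algorithm 1 instead removes only a fraction of the quantized residual at each level.

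Given an admissible $a$, define

$$\alpha_l=1-4^{-\rho_l},\qquad\gamma_l=\frac{p_l}{p_l+a_{l+1}},\qquad s_1=1,\quad s_{l+1}=(1-2\gamma_l\alpha_l+\gamma_l^2\alpha_l)s_l .$$

Let $\mathcal U_l$ be a smallest set of unit vectors in $\mathbb R^{d+1}$ such that every unit vector has inner product at least $\sqrt{\alpha_l}$ with one of them.

**Algorithm 1: Damped Multilevel Compression**

1. Draw $l\sim p$ and set $r_1=v$.
2. For $k=1,\dots,l$:
   - Append a nonnegative coordinate to $r_k$, obtaining $\bar r_k$ of norm $\sqrt{s_k}$.
   - Choose $\zeta_k\in\mathcal U_k$ maximizing $\langle\bar r_k,\zeta_k\rangle$, with a fixed rule for ties.
   - Let $X_k$ be the first $d$ coordinates of $\gamma_k\sqrt{\alpha_ks_k}\,\zeta_k$, and set $r_{k+1}=r_k-X_k$.
3. Send the index of $\zeta_l$. The server outputs $\tilde g=X_l/p_l$.

**Lemma 3.2.** *For $d\ge3$, Algorithm 1 is an $\omega$-scheme. Its messages at level $l$ have at most $\rho_l(a)d+O(\log d)$ bits, with an absolute implied constant.*

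The proof is in App. A. Our main result is that no scheme does better.

**Theorem 3.3.** *Let $\mathcal P$ be a nonempty set of level laws that is compact in $\ell_1$. As $d\to\infty$, the infimal rate of $\omega$-schemes with $p(v)\in\mathcal P$ for all $v$ converges to*

$$\inf_{p\in\mathcal P}\mathcal R(\omega,p).$$

The proof is in Apps. B and C. Taking $\mathcal P=\{p\}$ solves the nonadaptive problem. Since Algorithm 1 is nonadaptive, the theorem also shows that adapting the probabilities to the input does not improve the worst-case rate.

### 3.1 Compression with a Budget of Random Bits

For $H>0$, let $\mathcal P_H=\{p:H(p)\le H\}$. Its members satisfy $P_l\le H/\log l$ for $l\ge2$, and entropy is lower semicontinuous, so $\mathcal P_H$ is compact. By Theorem 3.3, the optimal rate with $H$ random bits is

$$R^*(\omega,H)=\inf_{H(p)\le H}\mathcal R(\omega,p).$$

Let $q_H\in(0,1)$ be the ratio for which the geometric law $p_l=(1-q)q^{l-1}$ has entropy $H$. For example, $q_2=1/2$.

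**Theorem 3.4.** *For all $\omega>0$ and $0<H<\infty$, we have $R^*(\omega,H)>R_0(\omega)$ and*

$$\frac12\log\frac1{q_H\,\omega}\ \le\ R^*(\omega,H)\ \le\ \frac12\log\frac{1+\omega}{q_H\,\omega}.\tag{4}$$

*For every fixed $\omega$,*

$$R^*(\omega,H)-R_0(\omega)\ \sim\ \frac e{2\ln2}\,2^{-H}\qquad(H\to\infty).\tag{5}$$

The proof is in App. D. By (4), the excess over the uncertainty principle tends to $\frac12\log(1/q_H)$ as $\omega\to0$. The upper bound is attained by geometric levels. They are therefore asymptotically the best use of a given entropy, both as $\omega\to0$ and as $H\to\infty$.

### 3.2 Special Case Analysis

The bit-wise scheme of Zukerman et al. has geometric levels and messages of equal length. In this case the optimum has a closed form at every rate.

**Theorem 3.5.** *Let $p_l=(1-q)q^{l-1}$ with $0<q<1$. As $d\to\infty$, the infimal peak rate of $\omega$-schemes with level law $p$ converges to*

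$$\frac12\log\frac{1+\omega}{q\,\omega}.$$

*Equivalently, the least variance at peak rate $R$ converges to $1/(q4^R-1)$ if $q4^R>1$, and diverges otherwise.*

The proof is in App. E. The table evaluates the formula.

| Ratio $q$ | Random bits per vector | Extra bits per coordinate | Least variance at peak rate 2 |
|---|---|---|---|
| 1/2 | 2 | 0.500 | 1/7 |
| 3/4 | 3.25 | 0.208 | 1/11 |
| 7/8 | 4.35 | 0.096 | 1/13 |
| 15/16 | 5.40 | 0.047 | 1/14 |
| $q\to1$ | $\infty$ | 0 | 1/15 |

The first row has the resources of the fixed-point MLMC scheme. Its worst-case variance of order $\sqrt d$ can thus be reduced to $1/7+o(1)$, and no further. Even with another level law, adaptivity and variable-length coding, (4) shows that two random bits force $\omega\ge1/8-o(1)$ at rate 2. Bound (1) gives only $1/15$.

## 4 Convergence and Parallelization

Algorithm 1 fits the standard analysis of parallel SGD. Suppose that $M$ workers independently compress unbiased stochastic gradients, of variance at most $\sigma^2$, of a common $\beta$-smooth loss $f$. Their average has variance at most

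$$\frac{(1+\omega)\sigma^2+\omega\|\nabla f(x_t)\|^2}{M}.$$

For a step size $\eta\le1/(\beta(1+\omega/M))$, summing the descent inequality gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_1)-\inf f)}{\eta T}+\frac{\eta\beta(1+\omega)\sigma^2}M .$$

With two random bits and $2d+O(\log d)$ message bits per worker and step, the noise term is $8/7$ times that of uncompressed SGD. No assumption on the shape of the gradients is needed.

## 5 Conclusions

We determined the optimal multilevel compressor for every level law, and with it the exact exchange between randomness, communication and variance. The results concern worst-case inputs and the limit $d\to\infty$ with $\omega$ and $H$ fixed. Our codebooks have exponential size, and we make no claim about running time or empirical performance.

## A Proof of Lemma 3.2

**Message length.** Böröczky & Wintsche (2003) prove that, for $d\ge3$ and every acute angle $\phi$, the sphere $S^d$ can be covered by caps of angular radius $\phi$ with no point covered more than $400d\ln d$ times.

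Such a cap projects onto a $d$-ball of radius $\sin\phi$, so it occupies a fraction at least $\sin^d\phi/(2(d+1))$ of the sphere. Taking $\sin\phi=2^{-\rho_l}$ gives

$$|\mathcal U_l|\le800\,d(d+1)\ln d\cdot2^{\rho_ld}.$$

If $\rho_l=0$, two antipodal points suffice.

**Residuals.** If $\|r_k\|^2\le s_k$, then $\bar r_k$ exists and $\langle\bar r_k,\zeta_k\rangle\ge\sqrt{\alpha_ks_k}$. Hence

$$\|r_{k+1}\|^2\le\|\bar r_k-\gamma_k\sqrt{\alpha_ks_k}\,\zeta_k\|^2\le s_{k+1},\qquad\|X_k\|^2\le\gamma_k^2\alpha_ks_k .$$

By induction, the algorithm is well defined. The sequence $(X_k)$ does not depend on the sampled level.

**Moments.** From (3),

$$\alpha_k=1-\frac{a_{k+1}(p_k-w_k)}{a_kp_k}=\frac{w_k(p_k+a_{k+1})}{a_kp_k},$$

so $\gamma_k\alpha_k=w_k/a_k$. Also $\gamma_k(1/p_k+1/a_{k+1})=1/a_{k+1}$. Therefore

$$\frac{\gamma_k^2\alpha_ks_k}{p_k}+\frac{s_{k+1}}{a_{k+1}}=\frac{(1-\gamma_k\alpha_k)s_k}{a_{k+1}}=\frac{s_k}{a_k}.$$

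Summing over $k\le n$ gives

$$\sum_{k\le n}\frac{\|X_k\|^2}{p_k}+\frac{s_{n+1}}{a_{n+1}}\le1+\omega.$$

Thus $\mathbb E\|\tilde g\|^2\le1+\omega$. Moreover, $s_{n+1}\le(1+\omega)a_{n+1}\to0$, so $\mathbb E\tilde g=\sum_kX_k=v$. ∎

## B A Lower Bound for Finitely Many Levels

From here on, rates and entropies are in nats. Thus $\rho_l$ is defined with $\ln$, and a message has length $\ell(m)=|m|\ln2$. Kraft's inequality reads $\sum_me^{-\ell(m)}\le1$ at each level.

Fix $p_1,\dots,p_L>0$ such that $P=1-\sum_{l\le L}p_l$ lies in $(0,\theta)$. Fix weights $\nu_1\ge\dots\ge\nu_L>0$. Define

$$V=\min\Big\{\sum_{l\le L}\nu_l\rho_l(a)\ :\ a_1=\theta,\ \ a_{L+1}=P,\ \ 0\le w_l<p_l\Big\}.\tag{6}$$

The constraints can be met because $0<\theta-P<\sum_lp_l$. The minimum is attained because the objective diverges as any $w_l$ approaches $p_l$.

**Proposition B.1.** *Suppose that, for infinitely many $d$, there are prefix-free message sets, decoders $c_1,\dots,c_L$, and a subset $A_d$ of the unit ball whose outer volume is at least a fixed positive fraction of the ball's volume. Suppose that each $v\in A_d$ has messages $m_1,\dots,m_L$ with*

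$$\sum_lp_l\|c_l(m_l)\|^2+\frac1P\Big\|v-\sum_lp_lc_l(m_l)\Big\|^2\le1+\omega+o(1),\qquad\sum_l\nu_l\ell(m_l)\le Bd,\tag{7}$$

*where $o(1)$ is uniform in $v$. Then $B\ge V$.*

The proof bounds one partition function in two ways. The volume of $A_d$ bounds it from below. Removing the levels one at a time bounds it from above.

### B.1 Multipliers

Let $a$ attain (6), and write $a_{l+1}=\theta-\sum_{k\le l}w_k$. Up to an additive constant, twice the objective equals

$$\sum_{l\le L}\nu_l\ln\frac{p_l}{p_l-w_l}-\sum_{l<L}(\nu_l-\nu_{l+1})\ln a_{l+1}.$$

Let $t_L$ be the Lagrange multiplier of the linear constraint $\sum_lw_l=\theta-P$, and put

$$t_k=t_L-\sum_{k\le l<L}\frac{\nu_l-\nu_{l+1}}{a_{l+1}}.$$

The first-order conditions are

$$t_l\le\frac{\nu_l}{p_l-w_l},\qquad\text{with equality if }w_l>0.\tag{8}$$

Let $j$ be the first index with $w_j>0$. Then $t_j>0$ and $a_1=\dots=a_j=\theta$. Put $\nu_0=\nu_j+\theta t_j$, so that $t_l=(\nu_0-\nu_l)/\theta$ for $1\le l\le j$. With $\lambda=1/(\theta\nu_0)$, define

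$$\mu_l=\lambda\min(\nu_l,\nu_0)\quad(0\le l\le L),\qquad\tau_l=\lambda\max(t_l,0)\quad(1\le l\le L).$$

Also set $\tau_0=0$, $\mu_{L+1}=0$ and $\tau_{L+1}=\tau_L+\mu_L/P$.

The minimum and maximum alter only indices $l<j$ with $t_l<0$, and at these indices $w_l=\rho_l=\tau_l=0$. It follows that $\mu_0\ge\dots\ge\mu_L>0$ and

$$\mu_0=1+\omega,\qquad\sum_{l=1}^L\mu_l\rho_l=\lambda V,\qquad a_l(\tau_l-\tau_{l-1})=\mu_{l-1}-\mu_l\quad(1\le l\le L+1).\tag{9}$$

Let $\varphi(t)=t-1-\ln t$ for $t\ge1$, and $\varphi(t)=0$ for $t\le1$. By (8), the ratio $p_l\tau_l/\mu_l$ equals $p_l/(p_l-w_l)$ if $w_l>0$, and is at most 1 otherwise. In both cases,

$$\mu_l\,\varphi(p_l\tau_l/\mu_l)=w_l\tau_l-\mu_l\ln\frac{p_l}{p_l-w_l}.\tag{10}$$

None of these numbers depends on $d$.

### B.2 Two Inequalities for Partition Functions

Multiply all inputs and decoder outputs by $\sqrt d$. Define

$$\Phi_{L+1}(x)=\frac{\|x\|^2}{2P},\qquad\Phi_l(x)=\inf_m\Big\{\frac{p_l}2\|c_l(m)\|^2+\mu_l\ell(m)+\Phi_{l+1}\big(x-p_lc_l(m)\big)\Big\}.$$

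Each $\Phi_l$ is measurable, as a countable infimum of continuous functions. It also satisfies

$$\tfrac12\|x\|^2\le\Phi_l(x)\le C(1+\|x\|^2).\tag{11}$$

The lower bound is Cauchy–Schwarz, since $P+\sum_{k=l}^Lp_k\le1$. The upper bound follows by fixing one message per level. The constant $C$ may depend on the code and is used only for integrability.

For $\kappa>0$, $\tau\ge0$ and $G\sim N(0,I_d)$, put

$$\Psi_l(\kappa,y)=\kappa\ln\int_{\mathbb R^d}e^{(\langle y,x\rangle-\Phi_l(x))/\kappa}\,dx,\qquad F_l(\kappa,\tau)=\frac2d\,\mathbb E\,\Psi_l(\kappa,\sqrt\tau G).$$

**Lemma B.2.** *For $a>0$, $\mu\ge\mu'>0$ and $\tau\ge0$,*

$$F_l(\mu,\tau)\le F_l\Big(\mu',\tau+\frac{\mu-\mu'}a\Big)+\int_{\mu'}^\mu\ln(2\pi a\kappa)\,d\kappa .$$

*Proof.* Let $X$ have density proportional to the integrand defining $\Psi_l(\kappa,y)$. Differentiation gives

$$\partial_\kappa\Psi_l=h(X),\qquad\nabla_y\Psi_l=\mathbb EX,\qquad\nabla_y^2\Psi_l=\operatorname{Cov}(X)/\kappa,$$

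where $h$ is differential entropy. The entropy is at most the cross-entropy against $N(\mathbb EX,a\kappa I_d)$. Hence

$$\partial_\kappa\Psi_l\le\frac d2\ln(2\pi a\kappa)+\frac1{2a}\Delta_y\Psi_l.\tag{12}$$

By (11) and Jensen's inequality, locally uniformly in $\kappa$,

$$\mathbb E\|X\|^2\le4\kappa\ln\mathbb Ee^{\|X\|^2/(4\kappa)}=O(1+\|y\|^2).$$

So $\Psi_l$ and the derivatives above are $O(1+\|y\|^2)$. We may therefore differentiate under the Gaussian expectation, and Gaussian integration by parts gives $\partial_\tau\mathbb E\Psi_l=\frac12\mathbb E\Delta_y\Psi_l$.

Now (12) shows that $\kappa\mapsto F_l(\kappa,\tau+(\mu-\kappa)/a)$ has derivative at most $\ln(2\pi a\kappa)$. Integrate over $[\mu',\mu]$. ∎

**Lemma B.3.** *For $l\le L$ and $\tau\ge0$,*

$$F_l(\mu_l,\tau)\le F_{l+1}(\mu_l,\tau)+\mu_l\,\varphi(p_l\tau/\mu_l).$$

*Proof.* The function $e^{-\Phi_l/\mu_l}$ is a supremum over messages. Bound it by the sum over messages, and translate the integration variable in each term. With $\tau^*=\mu_l/p_l$, this gives

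$$\Psi_l(\mu_l,y)\le\Psi_{l+1}(\mu_l,y)+\mu_l\ln Z(y),$$

where

$$Z(y)=\sum_me^{-\ell(m)}\exp\frac{\langle y,c_l(m)\rangle-\|c_l(m)\|^2/2}{\tau^*}.$$

For $\tau\le\tau^*$, the Gaussian moment generating function and Kraft's inequality give $\mathbb EZ(\sqrt\tau G)\le1$. Hence $\mathbb E\ln Z(\sqrt\tau G)\le0$.

For $\tau>\tau^*$, the Gibbs variational inequality gives

$$\mathbb E\ln Z(\sqrt\tau G)\le D\big(N(0,\tau I_d)\,\|\,N(0,\tau^*I_d)\big)+\ln\mathbb EZ(\sqrt{\tau^*}G)\le\frac d2\varphi(\tau/\tau^*).$$

In both cases the lemma follows. ∎

### B.3 Proof of Proposition B.1

Put $I_l=\int_{\mu_l}^{\mu_{l-1}}\ln(2\pi a_l\kappa)\,d\kappa$. Apply Lemma B.2 with $a=a_l$, and then Lemma B.3. By (9) and (10), for $l\le L$,

$$F_l(\mu_{l-1},\tau_{l-1})\le F_{l+1}(\mu_l,\tau_l)+I_l+w_l\tau_l-\mu_l\ln\frac{p_l}{p_l-w_l}.$$

The last partition function is a Gaussian integral:

$$F_{L+1}(\mu_L,\tau_L)=P\tau_L+\mu_L\ln(2\pi P\mu_L)=P\tau_{L+1}+I_{L+1}.$$

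Summation by parts, (9) and $\mu_0a_1=1$ give

$$\sum_{l=1}^Lw_l\tau_l+P\tau_{L+1}=\sum_{l=1}^{L+1}a_l(\tau_l-\tau_{l-1})=\mu_0,$$

$$\sum_{l=1}^{L+1}I_l=\mu_0\ln(2\pi)-\mu_0-\sum_{l=1}^L\mu_l\ln\frac{a_l}{a_{l+1}}.$$

Adding these relations, we obtain

$$F_1(\mu_0,0)\le\mu_0\ln(2\pi)-2\lambda V.\tag{13}$$

For the other direction, (7) and $\mu_l\le\lambda\nu_l$ show that

$$\Phi_1\le\frac d2\big(\mu_0+2\lambda B+o(1)\big)\qquad\text{on }\sqrt d\,A_d .$$

The corresponding sublevel set of $\Phi_1$ is measurable and contains $\sqrt d\,A_d$. Its volume is therefore at least $(2\pi e)^{d/2}e^{-O(\ln d)}$. Integrating over this set gives

$$F_1(\mu_0,0)\ge\mu_0\ln(2\pi e)-\mu_0-2\lambda B-o(1)=\mu_0\ln(2\pi)-2\lambda B-o(1).$$

Comparison with (13) yields $B\ge V$. ∎

## C Proof of Theorem 3.3

Lemma 3.2 gives the upper bound. For the lower bound, fix $0\le R<\inf_{p\in\mathcal P}\mathcal R(\omega,p)$. We show that schemes of rate at most $R$ exist for only finitely many $d$.

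**Truncating one law.** Fix $p\in\mathcal P$. Let $L_n$ be the smaller of $n$ and the size of its support, and put $\hat p_l=(1-1/n)p_l$ for $l\le L_n$. The remaining mass is positive and tends to zero. For large $n$, let $V_n$ be the value of (6) with probabilities $\hat p$ and weights $\nu=\hat p$. We claim that some $V_n$ exceeds $R$.

Suppose not. The minimizers then satisfy $\rho_l\le2R/p_l$. Both terms of $\rho_l$ are nonnegative, so

$$a^{(n)}_{l+1}\ge e^{-4R/p_l}a^{(n)}_l,\qquad\hat p_l-w^{(n)}_l\ge e^{-4R/p_l}\hat p_l .$$

If $p$ has finite support, the first inequality contradicts $a^{(n)}_{L_n+1}\to0$.

Otherwise, pass to a subsequence along which every $a_l^{(n)}$ converges, say to $a_l$. The two inequalities give $a_l>0$ and $0\le w_l<p_l$. Since $a_l^{(n)}\le1-\sum_{k<l}\hat p_k$, we also have $a_l\le P_l\to0$. Thus $a$ is admissible, and Fatou's lemma gives $\mathcal R(\omega,p)\le R$. This contradiction proves the claim.

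**Removing adaptivity.** For each $p\in\mathcal P$, choose a truncation $\hat p$ whose value exceeds $R$. Let $O(\hat p)$ be the open set of laws $p'$ with $p'_l>\hat p_l$ at every index of $\hat p$. These sets cover $\mathcal P$, so finitely many of them, say $N$, do.

Suppose that $\omega$-schemes of rate at most $R$ exist for infinitely many $d$. Then, for one of these $\hat p$ and infinitely many $d$, the set $A_d=\{v:p(v)\in O(\hat p)\}$ has at least a fraction $1/N$ of the ball's outer volume.

Fix $v\in A_d$. Write $c_l=c_l(m_l(v))$, extend $\hat p$ by zeros, and put $P=1-\sum_l\hat p_l$. By unbiasedness,

$$v-\sum_l\hat p_lc_l=\sum_l(p_l(v)-\hat p_l)c_l .$$

The coefficients on the right are nonnegative and sum to $P$. Cauchy–Schwarz gives

$$\sum_l\hat p_l\|c_l\|^2+\frac1P\Big\|v-\sum_l\hat p_lc_l\Big\|^2\le\sum_lp_l(v)\|c_l\|^2\le1+\omega.\tag{14}$$

Also $\sum_l\hat p_l\ell(m_l(v))\le Rd$. By Proposition B.1, the value of $\hat p$ is at most $R$, a contradiction. ∎

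**Remark.** A bias of norm $o(1)$ changes the left side of (14) by $o(1)$, which (7) permits. Our lower bounds therefore also hold for schemes whose bias vanishes uniformly as $d\to\infty$.

## D Proof of Theorem 3.4

Only laws with infinite support have admissible sequences, so we restrict attention to these.

**Upper bound in (4).** For the geometric law of ratio $q$, take $a_l=\theta q^{l-1}$. Then $w_l=\theta p_l$, and

$$\rho_l=\frac12\ln\frac{1+\omega}{q\omega}\qquad\text{for every }l.\tag{15}$$

**An entropy identity.** Put $h_l=p_l/P_l$ and $t_l=\ln(P_l/P_{l+1})=-\ln(1-h_l)$. Then $-\ln p_l=-\ln h_l+\sum_{k<l}t_k$. Averaging over $l$ and exchanging the nonnegative sums gives

$$H(p)=\sum_lp_l\,g(t_l),\qquad g(t)=-\ln(1-e^{-t})+\frac t{e^t-1}.\tag{16}$$

The derivative $g'(t)=-t/(4\sinh^2(t/2))$ is negative and increasing. Hence $g$ is convex, and it decreases from $\infty$ to $0$.

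For the geometric law, every $t_l$ equals $\ln(1/q)$. So $\varepsilon_H:=\ln(1/q_H)$ is the solution of $g(\varepsilon_H)=H$. By Jensen's inequality,

$$H(p)\le H\quad\Longrightarrow\quad\sum_lp_lt_l\ge\varepsilon_H.\tag{17}$$

Since $g(t)=1-\ln t+o(1)$ as $t\to0$, we have $\varepsilon_H\sim e^{1-H}$ as $H\to\infty$.

**Lower bound in (4).** Let $H(p)\le H$ and let $a$ be admissible. Both $u=w/\theta$ and $u'=(p-w)/(1-\theta)$ are probability vectors, and

$$2\sum_lp_l\rho_l=\ln(1+1/\omega)+\mathcal E,\qquad\mathcal E=D(p\|u')+\sum_lp_l\ln\frac{a_l}{a_{l+1}}.\tag{18}$$

Put $b_l=\ln(P_l/a_l)\ge0$. Since $p$ is nonincreasing,

$$\sum_{l\le n}p_l\Big(\ln\frac{a_l}{a_{l+1}}-t_l\Big)=-p_1b_1+\sum_{l=2}^n(p_{l-1}-p_l)b_l+p_nb_{n+1}\ge-\ln(1+\omega).$$

With (17), this gives $\mathcal E\ge\varepsilon_H-\ln(1+\omega)$. Substituting in (18) proves the lower bound in (4).

**The asymptotics (5).** Fix $\omega$ and let $H\to\infty$. By (15), the value $\mathcal E=\varepsilon_H$ is attained. It remains to show that $\mathcal E\ge(1-o(1))e^{1-H}$, uniformly in $p\in\mathcal P_H$ and admissible $a$. We may assume $\mathcal E\le\varepsilon_H$.

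Both terms of $\mathcal E$ are nonnegative, and $u-p=\omega(p-u')$. Pinsker's inequality gives

$$\|u-p\|_1\le\omega\sqrt{2\varepsilon_H}=:\delta^2 .$$

Note that $\delta H\to0$.

Call a level *good* if $u_l\ge(1-\delta)p_l$ and $P_l\ge\delta$. Each condition fails on a set of $p$-mass at most $\delta$, so the good levels have mass at least $1-2\delta$. At a good level,

$$a_l/\theta=\sum_{k\ge l}u_k\le P_l+\delta^2\le(1+\delta)P_l.$$

Therefore

$$\ln\frac{a_l}{a_{l+1}}\ge\frac{w_l}{a_l}\ge\frac{1-\delta}{1+\delta}h_l\ge(1-2\delta)h_l .$$

Let $\bar h$ be the average of $h_l$ under $p$ conditioned on the good levels. Then $\mathcal E\ge(1-2\delta)^2\bar h$. In particular, $\bar h\to0$.

Since $t_l\ge h_l$, we have $g(t_l)\ge1-h_l-\ln h_l$. The right side is nonnegative and convex in $h_l$. Restricting (16) to the good levels and applying Jensen's inequality gives

$$H\ge(1-2\delta)(1-\bar h-\ln\bar h).$$

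Thus $\ln\bar h\ge1-H-o(1)$, and so $\mathcal E\ge(1-o(1))e^{1-H}$. Converting (18) to bits gives (5).

**Strictness.** By (5), $R^*(\omega,H)>R_0(\omega)$ for all large $H$. Since $R^*$ is nonincreasing in $H$, the same holds for every finite $H$. ∎

## E Proof of Theorem 3.5

Let $\rho^*=\frac12\ln\frac{1+\omega}{q\omega}$. Lemma 3.2 and (15) give peak rate at most $\rho^*+O(\ln d/d)$.

For the converse, suppose that $\omega$-schemes of peak rate at most $R$ exist for infinitely many $d$. Put

$$k=\omega(1-q),\qquad z=\frac{q+k}{1+k}\in(0,1),\qquad\text{so that}\quad\frac{z-q}k=1-z .$$

Take $L$ with $q^L<\theta$. Apply Proposition B.1 to the first $L$ levels, with $P=q^L$, weights $\nu_l=z^l$, and $A_d$ the whole ball. The first condition in (7) holds as in (14). We obtain a sequence $a$, feasible for (6), with

$$R\sum_{l\le L}z^l\ge\sum_{l\le L}z^l\rho_l(a).\tag{19}$$

Write $a_l=\theta q^{l-1}(1+\xi_l)$. Then $\xi_1=0$, $\xi_{L+1}=\omega$, $\xi_l>-1$, and

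$$\frac{w_l}{p_l}=\theta+\theta\,\frac{\xi_l-q\xi_{l+1}}{1-q}.$$

The convex function $-\ln(1-x)$ lies above its tangent at $x=\theta$, and $\theta/(1-\theta)=1/\omega$. Hence

$$2(\rho_l-\rho^*)\ge\frac{\xi_l-q\xi_{l+1}}k+\ln(1+\xi_l)-\ln(1+\xi_{l+1}).$$

Multiply by $z^l$ and sum. By the choice of $z$,

$$2\sum_{l\le L}z^l(\rho_l-\rho^*)\ge(1-z)\sum_{l=2}^Lz^{l-1}\big(\xi_l-\ln(1+\xi_l)\big)-z^L\Big(\frac q{1-q}+\ln(1+\omega)\Big).$$

The sum on the right is nonnegative, and the last term tends to zero as $L\to\infty$. With (19), this gives $R\ge\rho^*$.

The statement about variance follows because $\rho^*$ is continuous and strictly decreasing in $\omega$, with limit $\frac12\ln(1/q)$ as $\omega\to\infty$. ∎
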